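# Minimax Timeline Recovery for Persistent Network Processes, and a Threshold in Memory Decay

Claude

*Autonomous unpublished manuscript*

***Abstract*—Discrete-time models of diffusion and network growth are applied to data whose steps have been merged and split by an unknown clock. We ask how accurately the true step of every event can be recovered from one realization of a known model on an arbitrary network. We assume that the data cover at most $T$ true steps, that no two events are reversed, and that neither an observation window nor a silent period exceeds $K$ steps.**

**Call a model persistent if the events of a step are conditionally independent and their probabilities are nondecreasing functions of the set of past events. For this class, the minimax error is $\Theta(K^{1/3}T^{2/3})$ steps. The bound does not depend on the size of the network, and a polynomial-time algorithm attains it. Likelihood maximization can instead err by $\Omega(T)$. For additive influence that decays as $\text{age}^{-\gamma}$, we find a threshold at $\gamma=1$. If $\gamma<1$, $K\le T^{1-\varepsilon}$ and the clock does not anticipate the future, error $o(T)$ is achievable on every network. If $\gamma>1$, this fails for some $\varepsilon>0$.**

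***Index Terms*—Temporal networks, Network clock, Timeline reconstruction, Minimax estimation, Long memory**

## I. Introduction

Models of network dynamics advance in discrete steps, but event logs do not say where those steps begin and end. One day of data may contain several steps of a fast cascade or a fragment of one step of a slow cascade. DiTursi, Kaminski and Bogdanov [1] proposed to repair such data by aggregating and disaggregating time windows so as to maximize likelihood. They arranged models on a continuum from short to long memory and tested the repaired timelines experimentally.

This approach presumes that the data still determine the true timeline. Magner, Kaminski and Bogdanov [3] confirmed this for independent cascades on Erdős–Rényi graphs when steps are only split, and left general distortions open. *Which processes reveal their own timeline on every network, and how accurately, when steps can be both merged and split?*

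As an example, consider a rare transmission that takes about $\ell$ steps, with a chain of certain transmissions running beside it. The chain acts as a stopwatch, but the order of events gives its reading only to within one step. Over $T/\ell$ repetitions, all these errors may have the same sign. Ignoring the stopwatch and using the mean waiting time leaves fluctuations of order $\sqrt{T\ell}$. For $\ell=T^{1/3}$, both approaches err by $T^{2/3}$. We show that no estimator does better on this example, and that no persistent process is harder, up to a constant factor.

The main results, for known models and the distortions of Definition 1, are the following.

- **Optimal accuracy:** For persistent diffusion and growth models, the minimax error is $\Theta(K^{1/3}T^{2/3})$, and it is attained in polynomial time (Theorem 1).
- **A memory threshold:** For online clocks with $K\le T^{1-\varepsilon}$, additive influence decaying as $\text{age}^{-\gamma}$ with $\gamma<1$ permits error $o(T)$ on every network. Every summable memory kernel forces error $\Omega(T)$ on some network, for some $K=o(T)$ (Theorem 2).
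- **Limits of likelihood:** The most likely timeline can have linear error on a persistent model, even for $K=1$ (Proposition 1).

## II. Preliminaries: Network Process Models

Let $\mathbb X$ be a finite set of possible events, such as node activations or link creations. Let $A_t$ be the set of events that have occurred by step $t$, and let $\tau(x)$ be the step at which $x$ occurs. A model $\mathbb M$ specifies $A_0$ and, for each history, the probability that each $x\notin A_t$ occurs at step $t+1$. These occurrences are independent given the history.

**Persistent models.** The probability of $x$ is $q_x(A_t)$, where
$$q_x(A)\le q_x(A')\qquad\text{whenever }A\subseteq A'\text{ and }x\notin A'.$$
One example is the susceptible–infected (SI) model, in which every arc from an active node transmits at each step with its own probability. Another is the long-memory threshold model of [1], with known thresholds and $p_e\le p_n$. Growth models qualify when link probabilities increase with degrees or with the number of common neighbors. The normalized preferential attachment rule in [1] does not qualify.

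**Kernel models.** Given weights $w_x,w_{yx}\ge0$ and a nonzero kernel $f:\{1,2,\dots\}\to[0,\infty)$, the probability of $x$ is
$$1-\exp\Big(-w_x-\sum_{y\in A_t}w_{yx}\,f(t+1-\tau(y))\Big).$$
We call the negative of the exponent the *hazard* of $x$. A constant kernel gives SI. A kernel supported on $\{1\}$ gives the independent cascade (IC) model with spontaneous activations.

A kernel is *$\gamma$-slow* if $f(a)$ is nonincreasing and $a^\gamma f(a)$ is nondecreasing. It is *summable* if $\sum_a f(a)<\infty$.

The *state* $S_t$ is $A_t$ in a persistent model. In a kernel model it also includes the ages $t-\tau(y)$ of the events $y\in A_t$.

## III. Problem Formulation and Analysis

### A. Timeline recovery

**Definition 1.** A *$(T,K)$-recorder* partitions the events that occur after step 0 into nonempty windows $W_1,W_2,\dots$. It releases an initial sequence of them, the *record*. Writing $L$ for the latest true time in the record, we require:

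- (R1) $\tau(x)\le\tau(y)$ if the window of $x$ precedes that of $y$.
- (R2) $|\tau(x)-\tau(y)|<K$ if $x$ and $y$ share a window.
- (R3) $L\le T$, and every $K$ consecutive steps in $[1,L]$ contain an event.

The recorder may be randomized and may know the entire realization. A step may be split into any number of windows. Some condition like (R3) is necessary, because the length of a single long silence cannot be inferred.

A recorder is *online* if each $W_k$ has a *closing time* between $\max\tau(W_k)$ and $\min\tau(W_{k+1})$, which is a stopping time by which $W_1,\dots,W_k$ are determined. The filtration $(\mathcal F_t)$ may include extra randomness that leaves the transition probabilities unchanged. The choice of how many windows to release remains unrestricted.

**Definition 2.** *Timeline recovery:* Given $\mathbb M$, $T$, $K$ and the record, output $\hat\tau(x)$ for each recorded event $x$. The *error* is $\max_x|\hat\tau(x)-\tau(x)|$, or zero for an empty record. Let $R(\mathbb M;T,K)$ be the infimum over estimators of the worst expected error over recorders. Define $R^{\rm on}\le R$ in the same way using only online recorders.

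**Theorem 1.** There are absolute constants $c,C,T_0>0$ such that the following hold for $T\ge T_0$ and $1\le K\le T$.

(a) Every persistent model has $R\le CK^{1/3}T^{2/3}$. A randomized algorithm attains this bound with $\mathrm{poly}(|\mathbb X|,T)$ operations and evaluations of the $q_x$.

(b) Some SI model on a directed graph with $O(T)$ nodes has $R\ge cK^{1/3}T^{2/3}$.

**Theorem 2.** (a) Let $0\le\gamma<1$ and $0<\varepsilon<1$. There are $c,T_0>0$, depending only on $\gamma$ and $\varepsilon$, such that every model with a $\gamma$-slow kernel satisfies
$$R^{\rm on}\le T\exp(-c\sqrt{\ln T})\qquad\text{for }T\ge T_0,\ K\le T^{1-\varepsilon}.$$

(b) Let $f$ be summable, and let $\Delta$ be a random delay with $\Pr(\Delta=a)\propto f(a)$. For all large $T$, there are a model with kernel $f$ on a complete graph and a value of $K$ for which $R^{\rm on}\ge cT$. Here $c>0$ is absolute, $K=o(T)$, and $K=O(\mathbb E\min(\Delta,T)\cdot\log T)$.

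For IC and for exponential decay, part (b) holds with $K=O(\log T)$. For $f(a)=a^{-\gamma}$ with $\gamma>1$, it holds with $K=O(T^{\max(2-\gamma,0)}\log^2T)$. This gives the threshold.

**Corollary 1.** For $f(a)=a^{-\gamma}$, consider the assertion that, for each $\varepsilon>0$, $R^{\rm on}=o(T)$ uniformly over models and over $K\le T^{1-\varepsilon}$. It is true for $0\le\gamma<1$ and false for $\gamma>1$.

We prove the lower bounds here and the upper bounds in Section IV.

### B. Lower bound for persistent models

*Proof of Theorem 1(b).* Decreasing $K$ only restricts the recorder, so we may assume that $T/K$ exceeds a large constant. Put
$$\ell=4\lceil K^{2/3}T^{1/3}\rceil\ge4K,\qquad k=\lfloor T/(\ell+1)\rfloor.$$

The graph has nodes $u_0,\dots,u_k$, with $A_0=\{u_0\}$. Between $u_{i-1}$ and $u_i$ we place a block with new nodes $z,x_1,\dots,x_{2\ell}$. The arc $u_{i-1}\to z$ has probability $1/\ell$. The following arcs have probability one:
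$$u_{i-1}\to x_1\to\dots\to x_{2\ell},\qquad x_{\ell-1}\to z,\qquad z\to u_i,\qquad z\to x_j\ \text{ for all }j.$$

Measure time from the activation of $u_{i-1}$. Then $z$ activates at a geometric time $D$ capped at $\ell$, whose law satisfies $p(d)\ge1/(e\ell)$ for $1\le d\le\ell$. Node $x_j$ activates at $\min(j,D+1)$, and $u_i$ at $D+1$. The blocks are independent, no step is silent, and the process ends by time $T$.

Let $\mathcal W_j$ be the sequence of windows
$$\{x_1\},\dots,\{x_j\},\quad\{z,x_{j+1},\dots,x_{j+K-1}\},\quad\{x_{j+K}\},\quad\{x_{j+K+1},\dots,x_{2\ell},u_i\}.$$
It satisfies (R1) and (R2) both when $D=j$ and when $D=j+K$. Define
$$\psi(d)=\ell^{-2}\big(\ell/4-|d-\ell/2|\big)_+.$$
Then $\psi\le p$, $\sum_d\psi(d)=1/16$, and $\psi(d)=0$ for $d\le K$.

Recorder 0 reports $\mathcal W_D$ in every block. Recorder 1, independently in each block, reports $\mathcal W_{D-K}$ with probability $\psi(D)/p(D)$ and $\mathcal W_D$ otherwise. The reported indices $J_1,\dots,J_k$ are i.i.d., with law $p(j)$ under recorder 0 and $p(j)-\psi(j)+\psi(j+K)$ under recorder 1.

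Since $|\psi(j+K)-\psi(j)|\le K/\ell^2$, the $\chi^2$-divergence per block is at most $eK^2/\ell^2$. The Kullback–Leibler divergence of the full records is therefore at most $eTK^2/\ell^3\le e/64$. By Pinsker's inequality, their total variation distance is below $0.15$.

The quantity $\tau(u_k)-\sum_i(J_i+1)$ is zero under recorder 0. Under recorder 1 it is $K$ times a $\mathrm{Bin}(k,1/16)$ variable, so it is at least $Kk/32$ with probability at least $0.9$. For any estimator, $Y=\hat\tau(u_k)-\sum_i(J_i+1)$ satisfies
$$\Pr\nolimits_0(Y\ge Kk/64)+\Pr\nolimits_1(Y<Kk/64)\ge0.85.$$
Under one of the two recorders, the error is thus at least $Kk/64=\Omega(K^{1/3}T^{2/3})$ with probability at least $1/3$. ∎

### C. Lower bound for summable memory

*Proof of Theorem 2(b).* Let $t=\lfloor T/C_1\rfloor$ for a large absolute constant $C_1$. Put
$$\mu=\mathbb E\min(\Delta,t),\qquad m=2\lfloor t/(4\mu)\rfloor,\qquad\nu=m/t.$$
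Since $\mu=o(t)$, we have $m\to\infty$. Take $n$ nodes with $A_0=\emptyset$, $w_x=\nu/n$ and $w_{yx}=1/(n\sum_af(a))$.

As $n\to\infty$, each binomial increment of $|A_s|$ converges to a Poisson variable. Hence $(|A_s|)_{s\le T}$ converges in total variation to the birth counts of the following branching process (compare [6]). At each step, $\mathrm{Poisson}(\nu)$ roots are born. Every individual has $\mathrm{Poisson}(1)$ children, after independent delays distributed as $\Delta$. We choose $N$ so that the time $\tau_N$ of the $N$-th birth is not concentrated.

*Slow outcomes.* Wald's identity for the delays truncated at $t$ gives
$$\sum_{g\ge0}\Pr(\Delta_1+\dots+\Delta_g\le4t)\le5t/\mu\le11m.$$
The expected number of births by time $4t$ is therefore at most $44m^2$. With $N=88m^2$, we get $\Pr(\tau_N>4t)\ge1/2$.

*Fast outcomes.* For one root, let $Y$ count its descendants in generations $m/2,\dots,m-1$ that are born within $t$ steps of it. A sum of at most $m$ delays exceeds $t$ with probability at most $m\mu/t\le1/2$, so $\mathbb EY\ge m/4$. The size of generation $g$ has second moment $1+g$, so $\mathbb EY^2\le m^3$.

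Kolmogorov's estimate [7] states that a $\mathrm{Poisson}(1)$ Galton–Watson tree survives $g$ generations with probability $(2+o(1))/g$. Thus $\Pr(Y>0)\le C_2/m$ for an absolute constant $C_2$.

Call the root *large* if $Y\ge m^2/(8C_2)$. Then $\mathbb E[Y;\text{large}]\ge m/8$, and Cauchy–Schwarz gives $\Pr(\text{large})\ge1/(64m)$. The number of large roots born in $[1,jt]$ is therefore Poisson with mean at least $j/64$. A fixed number $\lceil704C_2\rceil$ of large roots produces $N$ births. Taking $j=1$ and then $j=C_1-1$, with $C_1$ large enough, we obtain
$$\Pr(\tau_N\le2t)\ge c_1,\qquad\Pr(\tau_N\le T)\ge3/4,$$
where $c_1>0$ is absolute. In particular, $\Pr(4t<\tau_N\le T)\ge1/4$.

*The recorder.* Put $K=2\lceil2\nu^{-1}\ln m\rceil$, which has the stated size. Divide $[1,T]$ into $O(m)$ intervals of length $K/2$ and a remainder. Each full interval lacks a root with probability at most $m^{-2}$. So with probability $1-o(1)$, no $K$ consecutive steps of $[1,T]$ are silent.

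Fix $n$ so large that all these estimates hold up to $o(1)$ in the finite model. The recorder uses singleton windows and orders each step uniformly at random. It releases the first $N$ windows if they exist and satisfy (R3), and nothing otherwise. This recorder is online.

By symmetry, given the counts, a released record is a uniformly random list of $N$ distinct nodes. It thus has the same law when $\tau_N\le2t$ as when $4t<\tau_N\le T$. Any estimate of $\tau_N$ errs by at least $t$ with conditional probability at least $1/2$ in one of these two cases. Both cases have probability bounded below by an absolute constant. ∎

## IV. Solutions

### A. Passage times

Our estimators use the model to choose an event count that should take a prescribed time to reach, and then read the record up to that count. To control the effect of possible long silences, we allow a missing event to be replaced by a charge of $K$ steps. For an integer $b$, define
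$$\theta_b=\min_{t\ge0}\big\{t+K(b-|A_t|)_+\big\}.$$
Let $H_b(S)$ be its expectation from the initial state $S$. Let $\theta_b^{[u]}$ be the same variable for the process restarted at time $u$.

The variable $\theta_b$ is a bounded stopping time, no later than the first time that $|A_t|\ge b$. It vanishes exactly when $b\le|A_0|$, and tends to infinity with $b$. It also satisfies
$$\theta_b\le\theta_{b+1}\le\theta_b+K,\qquad\theta_b\le u+\theta_b^{[u]}.\tag{1}$$
For $h>0$, the target $\beta_h(S)=\min\{b:H_b(S)\ge h\}$ therefore obeys
$$h\le H_{\beta_h(S)}(S)<h+K.\tag{2}$$

A *prefix* is the union of $A_0$ and an initial sequence of windows. By (R1), any prefix and any $A_t$ are comparable under inclusion. Let $P(b)$ be the shortest prefix with at least $b$ elements, or the set of all occurring events if there is none.

**Lemma 1.** For every $u$, each recorded event of $P(b)$ occurs before time $u+\theta_b^{[u]}+K$.

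*Proof.* Put $v=u+\theta_b^{[u]}$. The claim is immediate if $v\ge L$. Otherwise (R3) gives $|A_v|\ge b$. By (R1), the last window of $P(b)$ then contains an event of time at most $v$. Now apply (R2). ∎

**Lemma 2.** Let $z_j\in[0,1]$ and $m=\sum_j(1-z_j^2)$. Let $N$ count the successes in independent trials. If the failure probabilities are $z_j$, then $\mathbb E2^N\le2^m$. If they are at most $z_j^4$, then $\mathbb E2^{-N}\le2^{-m}$, and hence $\mathbb E(m-N)_+\le1$.

*Proof.* The functions $2q-q^2-\log_2(1+q)$ and $2^y-1-y^2$ are concave on $[0,1]$ and vanish at both endpoints, so they are nonnegative. Apply them to each trial with $q=1-z_j$ and $y=z_j^2$. The last claim follows from $v_+\le2^v$. ∎

### B. Persistent models

Run a persistent model by letting $x$ occur at step $t+1$ when an independent uniform variable $U_{x,t}$ is at most $q_x(A_t)$. This construction preserves inclusion of initial sets. Hence $H_b(A)$ is nonincreasing in $A$, and $\beta_h(A)$ is nondecreasing in $A$.

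**Lemma 3.** From any initial set $A$,
$$\mathbb E\theta_b^2\le2H_b(A)^2,\qquad\mathbb E\sum_{t<\theta_b}2^{-H_b(A_t)/K}\le4K.$$

*Proof.* By (1) and monotonicity, $\mathbb E(\theta_b-t)_+\le H_b(A)\Pr(\theta_b>t)$. Summing over $t\ge0$ gives the first bound.

Next apply (1) at the first time that $H_b(A_t)\le jK$. The expected number of steps $t<\theta_b$ with this property is at most $jK$. The second expectation is therefore at most $\sum_{j\ge1}2^{1-j}jK=4K$. ∎

A prefix may end in the middle of a step and omit an event that greatly accelerates the process. Moreover, the step that crosses a target is not a typical step. The next lemma controls this selection effect.

**Lemma 4.** Start from $A$, fix integers $b,b'$, and put $g=H_{b'}(A)-H_{b'}(A_1)$. Then $g\ge0$, $\mathbb Eg\le1$, and
$$\mathbb E\big[g\,\mathbf 1\{|A_1|\ge b\}\big]\le64\cdot2^{-H_b(A)/K}.$$

*Proof.* The first two claims follow from monotonicity and (1). Write $q_x=q_x(A)$ and $m=|A|+\sum_{x\notin A}(2q_x-q_x^2)$.

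Tilt the law of $A_1$ by the weight $2^{|A_1|}$. Events remain independent, now with probabilities $2q_x/(1+q_x)\le2q_x-q_x^2$. The tilted set is thus stochastically dominated by the untilted $A_2$. By (1), the tilted mean of $g$ is at most 2. Lemma 2 gives
$$\mathbb E\big[g\,\mathbf 1\{|A_1|\ge b\}\big]\le\mathbb E\big[g\,2^{|A_1|-b}\big]\le2\cdot2^{m-b}.$$
Since also $\mathbb Eg\le1$, the left side is at most $2\cdot2^{-(b-m)_+}$.

In four steps, each $x$ receives four independent trials with probability at least $q_x$. By Lemma 2,
$$H_b(A)\le4+K\,\mathbb E(b-|A_4|)_+\le K\big((b-m)_++5\big).$$
Combining the two bounds proves the lemma. ∎

---

**Algorithm 1** Recovery by passage times

**Require:** Persistent model $\mathbb M$, a record, $T$, $K$
**Ensure:** Estimated timeline $\hat\tau$

1. Set $P_0=A_0$ and $t_0=0$.
2. For $i=1,2,\dots$, while unread windows remain:
   - a. Set $\ell_i=K\sqrt i$ and $t_i=t_{i-1}+\ell_i$.
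   - b. Choose any integer $b_i$ with $\beta_{\ell_i}(P_{i-1})\le b_i\le\beta_{\ell_i+K}(P_{i-1})$.
   - c. Form $P_i$ by adding windows to $P_{i-1}$ until it has at least $b_i$ elements or the record ends.
   - d. Set $\hat\tau(x)=\min(t_i,T)$ for $x\in P_i\setminus P_{i-1}$.

---

*Proof of Theorem 1(a).* The sets $P_i$ may depend on the future through the recorder. We enclose them between two sequences of stopping times that depend only on the process.

*Step 1: The two sequences.* Put $\rho_0=\sigma_0=0$ and define
$$b_i^+=\beta_{\ell_i+K}(A_{\rho_{i-1}}),\qquad\rho_i=\rho_{i-1}+\theta_{b_i^+}^{[\rho_{i-1}]}+K,$$
$$b_1^-=\beta_{\ell_1}(A_0),\qquad\sigma_i=\sigma_{i-1}+\theta_{b_i^-}^{[\sigma_{i-1}]},\qquad b_{i+1}^-=\beta_{\ell_{i+1}}(A_{\sigma_i-1}).$$
Note that $\sigma_1\ge1$.

If $P_{i-1}\subseteq A_{\rho_{i-1}}$, then $b_i\le b_i^+$, and Lemma 1 gives $P_i\subseteq A_{\rho_i}$. So this inclusion holds for all $i$.

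Similarly, $A_{\sigma_i-1}\subseteq P_i$ whenever $|P_i|\ge b_i$. Indeed, induction gives $b_i\ge b_i^-$. If $\sigma_i=\sigma_{i-1}$, the inclusion is inherited from $i-1$. Otherwise $|A_{\sigma_i-1}|<b_i^-\le|P_i|$, and the two sets are comparable. Consequently,
$$\sigma_{i-1}\le\tau(x)\le\rho_i\qquad\text{for }x\in P_i\setminus P_{i-1}.\tag{3}$$

*Step 2: Their drifts.* By (2), the conditional mean of $\rho_i-\rho_{i-1}$ is at most $\ell_i+3K$. By (2) and monotonicity, that of $\sigma_i-\sigma_{i-1}$ is at most $\ell_i+K$. In particular, $\mathbb E\sigma_i\le2Ki^{3/2}$. By Lemma 3, both increments have conditional variance at most $18K^2i$.

For the lower bound on the drift of $\sigma_i$, note that $\mathbb E\sigma_1\ge\ell_1$. Define
$$g_i(t)=H_b(A_t)-H_b(A_{t+1}),\qquad\text{where }b=\beta_{\ell_{i+1}}(A_t).$$
The conditional mean of $\sigma_{i+1}-\sigma_i$ is at least $\ell_{i+1}-g_i(\sigma_i-1)$. We claim that
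$$\mathbb E\,g_i(\sigma_i-1)=O(K).\tag{4}$$
There are three cases for $t=\sigma_i-1$. In each, we sum over possible values of $t$ and condition on the history up to $t$.

1. Suppose $t\ge\sigma_{i-1}$ and $|A_{t+1}|\ge b_i^-$. By Lemmas 4 and 3, the contribution is at most
$$64\,\mathbb E\sum_{\sigma_{i-1}\le t<\sigma_i}2^{-H_{b_i^-}(A_t)/K}\le256K.$$
2. Suppose $t\ge\sigma_{i-1}$ and $|A_{t+1}|<b_i^-$. Then
$$t+1=\min_{\sigma_{i-1}\le v\le t}\{v+K(b_i^--|A_v|)_+\}.$$
This equality is determined at time $t$ and forces $\sigma_i=t+1$, so it holds for at most one $t$. Since $g_i(t)$ has conditional mean at most 1, the contribution is at most 1.
3. Suppose $\sigma_i=\sigma_{i-1}$. Then $|A_{t+1}|\ge\beta_{\ell_i}(A_t)$. Applying Lemma 4 to every $t<\sigma_i$ bounds the contribution by $64\cdot2^{-\sqrt i}\,\mathbb E\sigma_i=O(K)$.

This proves (4).

*Step 3: The error.* Let $N=\lceil(3T/K)^{2/3}\rceil$, so that $t_N\ge2T$. Put
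$$Z=\max_{0\le i\le N}\max(\rho_i-t_i,\ t_i-\sigma_i).$$
Split each increment into its conditional mean and a martingale difference. Step 2 and Doob's $L^2$ inequality give
$$\mathbb EZ=O\Big(KN+K\big(\textstyle\sum_{i\le N}i\big)^{1/2}\Big)=O(KN).$$

By (3), an event labeled in a round $i\le N$ has error at most $Z+\ell_N$. If an event is labeled in a later round, then $\sigma_N\le T$, so $Z\ge T$ bounds its error too. The expected error is therefore $O(KN)=O(K^{1/3}T^{2/3})$.

*Step 4: Computation.* In round $i$, simulate $240Ti^3$ independent runs from $P_{i-1}$. Let $b_i$ be the least $b$ for which the average of $\theta_b$ is at least $\ell_i+K/2$. This choice satisfies line 2b if the averages are accurate to less than $K/2$ at the two values $\beta_{\ell_i}(P_{i-1})-1$ and $\beta_{\ell_i+K}(P_{i-1})$.

By Lemma 3 and Chebyshev's inequality, some round fails with probability at most $\sum_i144i/(240Ti^3)<1/T$. This adds at most 1 to the expected error. There are at most $|\mathbb X|$ rounds. Only values $b\le|\mathbb X|+\sqrt i+2$ are needed, and $\theta_b\le Kb$, so the work is polynomial. ∎

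### C. Slowly decaying memory

When influence decays, a simulation needs the ages of past events, which depend on the unknown timeline. The following lemma resolves this circularity. Up to small corrections, an error of a factor $\lambda$ in the ages causes an error of only $\lambda^\gamma$ in passage times. Repeated estimation therefore contracts the error when $\gamma<1$.

Throughout this subsection, $f$ is $\gamma$-slow with $\gamma<1$, and constants may depend on $\gamma$. For $0<\delta\le1$, put
$$B=B(\delta)=1+\Big\lceil\big(4/(\delta(1-\gamma))\big)^{1/(1-\gamma)}\Big\rceil.$$

**Lemma 5.** Let $(A,a)$ and $(A',a')$ be states with $A\subseteq A'$, and let $\lambda,s\ge1$. Suppose that $a'_y\le\lambda(a_y+s)$ for all $y\in A'$, where $a_y=0$ for $y\notin A$. Then the two processes can be coupled so that, for all $b$,
$$\theta'_b\le\lambda^\gamma\big((1+\delta)\theta_b+Bs\big).$$

*Proof.* Extend $f$ by $f(u)=f(\lceil u\rceil)$. Slowness implies that $f(u)\ge\alpha^{-\gamma}f(v)$ whenever $\alpha\ge1$ and $\lceil u\rceil\le\alpha\lceil v\rceil$.

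For an integer $t\ge0$, put $U=(1+\delta)t+(B-1)s$ and $\phi(t)=\lceil\lambda^\gamma U\rceil$. We first show that if $a'\le\lambda(a+s)$, then
$$\int_0^{\phi(t)}f(a'+u)\,du\ge\int_0^tf(a+v)\,dv.\tag{5}$$
Substitute $u=\lambda^\gamma v$. Since $\lceil a'+u\rceil\le\lambda(a+2s+v)$, the left side is at least $\int_{2s}^Uf(a+v)\,dv$. It remains to compare two integrals:
$$\int_t^Uf(a+v)\,dv\ge\frac{\delta U}2f(a+U),$$
$$\int_0^{2s}f(a+v)\,dv\le f(a+U)\int_0^{2s}(2U/v)^\gamma dv=\frac{2U^\gamma s^{1-\gamma}}{1-\gamma}f(a+U).$$
The first bound dominates the second because $U\ge(B-1)s$. This proves (5).

Now give each event an independent $\mathrm{Exp}(1)$ threshold, shared by both processes, and let it occur when its accumulated hazard reaches the threshold [8]. We show by induction on $t$ that $A_t\subseteq A'_{\phi(t)}$. The case $t=0$ is given.

Consider an event $x\notin A'$ that occurs at step $t$ of the first process, and an earlier event $y$. If $y\in A'$, then (5) shows that $y$ contributes at least as much hazard to $x$ in the second process by time $\phi(t)$. If $y\notin A'$, the same holds because
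$$\phi(t)-\tau'(y)\ge\phi(t)-\phi(\tau(y))\ge t-\tau(y).$$
The spontaneous contribution is also at least as large. Hence $x\in A'_{\phi(t)}$. The lemma follows from the definition of $\theta_b$, since $\phi(t)\le\lambda^\gamma((1+\delta)t+Bs)$. ∎

From now on, $T$ is large and $\delta=\exp(-\sqrt{\ln T})$.

**Lemma 6.** Let $h\ge1$, and let $u_0\le u_1\le\cdots$ be stopping times. Let $D_k$ be a passage time started at $u_k$ with a target determined at $u_k$, and let $h_k$ be its conditional mean. Call $k$ *regular* if $u_k<\infty$, $h_k\le h$ and $u_k+D_k\le u_{k+1}$. With probability at least $1-T^{-2}$, every interval $I\subseteq[0,T]$ of regular indices satisfies
$$\Big|\sum_{k\in I}(D_k-h_k)\Big|\le(\delta|I|+\delta^{-4})h.$$

*Proof.* Compare an initial state with its state $t\ge1$ steps later, using Lemma 5 with parameters $(\lambda,s,\delta)=(1,t,1)$. Together with (1), this gives
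$$\Pr\big(\theta_b>(B(1)+3)t\big)\le\Pr(\theta_b>t)^2.$$
If $H_b\le h$, start from $t=\lceil2h\rceil$ and iterate. This yields $\Pr(\theta_b>vh)\le C\exp(-cv^c)$ for some $c,C>0$.

Let $V_k=\min(D_k,h/\delta)$ if $u_k<\infty$ and $h_k\le h$, and $V_k=0$ otherwise. By the tail bound, truncation changes each relevant conditional mean by at most $\delta h/2$. Except with probability $T^{-\omega(1)}$, it changes no relevant $D_k$ with $k\le T$.

The variables $\mathbb E[V_k\mid\mathcal F_{u_{k+1}}]-\mathbb E[V_k\mid\mathcal F_{u_k}]$ are martingale differences bounded by $h/\delta$. For regular $k$, the first term equals $V_k$. By Azuma's inequality, their sum over $I$ exceeds $(\delta|I|/2+\delta^{-4})h$ in absolute value with probability at most $2e^{-1/\delta}$. A union bound over intervals completes the proof. ∎

We also need a way to anticipate the step that crosses a target. Let $z_x$ be the conditional probability that $x$ does not occur at step $t+1$. Fix $k_0$ with $\sum_{j\le k_0}j^{-\gamma}\ge4$, and put
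$$m_t=|A_t|+\sum_{x\notin A_t}(1-z_x^2),\qquad r=\lceil3\log_2T\rceil,\qquad s_0=k_0+(2r+4)K.$$
Since $f(a+j)\ge j^{-\gamma}f(a+1)$, the hazard accumulated over $k_0$ steps is at least four times that of the first step. Lemma 2 therefore gives
$$H_{\lceil m_t+r\rceil}(S_t)\le s_0.\tag{6}$$
It also shows that, with probability $1-O(T^{-2})$,
$$|A_{t+1}|<m_t+r\quad\text{and}\quad|A_{t+k_0}|>m_t-r\qquad\text{for all }t\le T.\tag{7}$$

Treat $A_0$ as window zero, adding an isolated event to it if it is empty. A *labeling* $\hat\tau$ assigns nondecreasing integers to windows, starting with zero. The label of $W_k$ must depend only on $W_1,\dots,W_k$. A labeling is *$(\lambda,s)$-accurate* if
$$\hat\tau(x)-\hat\tau(y)-s\le\tau(x)-\tau(y)\le\lambda\big(\hat\tau(x)-\hat\tau(y)+s\big)$$
whenever $x$ and $y$ are recorded or initial events and $y$ is in no later window than $x$.

**Lemma 7.** Let $\lambda\ge1$ and $s\ge s_0$. Every labeling can be transformed into a new labeling with the following property under every online recorder. Outside an event of probability $O(T^{-2})$, if the old labeling is $(\lambda,s)$-accurate, then the new one is $((1+C\delta)\lambda^\gamma,\ \delta^{-C}s)$-accurate.

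*Proof. Construction.* Put $\ell=3Bs/\delta$ and $P_0=A_0$. Given $P_i$, assign each $y\in P_i$ an age $\hat a_y$, equal to the old label of the last window of $P_i$ minus the old label of $y$. Call this state $\hat S_i$. Set
$$b_{i+1}=\beta_\ell(\hat S_i),\qquad P_{i+1}=P(b_{i+1}).$$
Events in $P_{i+1}\setminus P_i$ receive *index* $i$ and the new label $i\lfloor(1-4\delta)\ell\rfloor$. Initial events have index zero.

Let $\kappa_0=0$, and let $\kappa_i$ be the closing time of the last window of $P_i$. If a target is never reached, this and all later closing times are infinite. Because the recorder is online, $\kappa_i$ is a stopping time at which $b_{i+1}$ is determined. Define further stopping times
$$\sigma_0=0,\qquad\sigma_i=\min\{t\ge\kappa_{i-1}:m_t+r\ge b_i\}.$$
They satisfy $\kappa_{i-1}\le\sigma_i\le\kappa_i$.

Assume from here on that (7) holds and that the old labeling is accurate. Call $i$ *inner* if some recorded event lies outside $P_i$. For inner $i\ge1$, we have $\kappa_i\le L$ and $A_{\kappa_i-1}\subseteq P_i\subseteq A_{\kappa_i}$. By (R2) and (R3), the events in the last window of $P_i$ occur within $2K$ steps of $\kappa_i$.

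*Comparing true and estimated states.* Let $i$ be inner and $|t-\kappa_i|\le s$. Accuracy gives
$$\hat a_y-3s\le t-\tau(y)\le\lambda(\hat a_y+3s)\qquad(y\in P_i).$$
Apply Lemma 5 with $3s$ in place of $s$, using factor 1 in one direction and factor $\lambda$ in the other. Since $3Bs=\delta\ell$ and $K\le\delta\ell$, (2) yields
$$H_{b_{i+1}}(S_t)\ge(1-2\delta)\ell\qquad\text{if }A_t\subseteq P_i,\tag{8}$$
$$H_{b_{i+1}}(S_{\kappa_i})\le(1+4\delta)\lambda^\gamma\ell.\tag{9}$$
For (9), note that the events of $A_{\kappa_i}\setminus P_i$ have age zero.

*Locating the crossings.* We claim that every inner $i\ge1$ satisfies
$$|A_{\sigma_i}|<b_i,\qquad\kappa_i\le\sigma_i+s.\tag{10}$$
If $\sigma_i>\kappa_{i-1}$, the first inequality follows from (7) and the minimality of $\sigma_i$. It is immediate if $\sigma_i=0$. If $\sigma_i=\kappa_{i-1}\ge1$, put $t=\sigma_i-1$. Then (8), applied to $i-1$, gives $H_{b_i}(S_t)>s_0$. By (6) and (7), $b_i>m_t+r>|A_{\sigma_i}|$.

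For the second inequality, (7) gives $|A_{\sigma_i+k_0}|>b_i-2r$. Put $v=\sigma_i+k_0+2rK$. If $v>L$, then $\kappa_i<v$. Otherwise (R3) gives $|A_v|\ge b_i$, and hence $\kappa_i\le v+2K$. This proves (10).

It follows that $A_{\sigma_i}\subseteq P_i$ and $\kappa_i>\kappa_{i-1}$. In particular, inner indices are at most $T$. By (8), every inner $i\ge0$ satisfies
$$b_i':=\beta_{(1-2\delta)\ell}(S_{\sigma_i})\le b_{i+1}.$$

*Summing the passage times.* Define
$$D_i^+=\theta_{b_{i+1}}^{[\kappa_i]},\qquad D_i^-=\theta_{b_i'}^{[\sigma_i]}.$$
For inner $i$, we have $\kappa_i+D_i^+\le\kappa_{i+1}$ and $\sigma_i+D_i^-\le\kappa_{i+1}\le\sigma_{i+2}$. Apply Lemma 6 to the $D_i^+$, with $h$ given by (9). Apply it also to the even and odd $D_i^-$ separately, with $h=\ell$. Their conditional means lie in $[(1-2\delta)\ell,\ell]$.

Let $x$ be a recorded event of index $j$, and let $y$ have index $i\le j$ and lie in no later window. Lemma 1 and (R3) give $\kappa_{k+1}\le\kappa_k+D_k^++2K$ for $k<j$, and $\tau(x)\le\kappa_j+D_j^++K$. Since $\tau(y)\ge\kappa_i$,
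$$\tau(x)-\tau(y)\le\sum_{k=i}^j(D_k^++2K)\le\lambda^\gamma\ell\big[(1+O(\delta))(j-i)+O(\delta^{-4})\big].$$
If $j>i$, then $\tau(x)\ge\kappa_j$ and $\tau(y)\le\kappa_{i+1}$. Using (10),
$$\tau(x)-\tau(y)\ge\sum_{k=i+1}^{j-1}(D_k^--s)\ge\ell\big[(1-4\delta)(j-i)-2\delta^{-4}\big].$$
If $j=i$, the final lower bound follows from (R1) and (R2). These inequalities give the claimed accuracy, because $\ell\le\delta^{-O(1)}s$. ∎

*Proof of Theorem 2(a).* The zero labeling is $(T,s_0)$-accurate. Apply Lemma 7 a total of $J=\lfloor\varepsilon\sqrt{\ln T}/(2C)\rfloor$ times. With probability $1-O(JT^{-2})$, the result is $(\lambda,s)$-accurate with
$$\ln\lambda\le\gamma^J\ln T+\frac{C\delta}{1-\gamma},\qquad s\le T^{\varepsilon/2}s_0=O(T^{1-\varepsilon/2}\log T).$$
Taking $y\in A_0$ in the definition of accuracy gives $|\hat\tau(x)-\tau(x)|\le s+T\ln\lambda$. Cap the labels at $T$, so that the error is at most $T$ on the exceptional event. The expected error is then at most $T\exp(-c\sqrt{\ln T})$. ∎

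Table I collects the bounds.

| Memory | Recorder | Range of $K$ | Worst-case error |
|---|---|---|---|
| Persistent | Arbitrary | $1\le K\le T$ | $\Theta(K^{1/3}T^{2/3})$ |
| $\gamma$-slow, $\gamma<1$ | Online | $K\le T^{1-\varepsilon}$ | At most $Te^{-c\sqrt{\ln T}}$ |
| Summable | Online | Some $K=o(T)$ | $\Theta(T)$ |
| IC or exponential decay | Online | Some $K=O(\log T)$ | $\Theta(T)$ |

TABLE I. Minimax error of timeline recovery over all networks.

## V. Evaluation of Likelihood Maximization

We compare Algorithm 1 analytically with the objective of [1], [2].

**Proposition 1.** For every even $T$, there are an SI model and an online $(T,1)$-recorder for which the most likely timeline has expected error at least $T/6$. This holds whether or not the likelihood includes factors for nodes that fail to activate.

*Proof.* Put $k=T/2$ and $A_0=\{u_0\}$. For $1\le i\le k$, give the arcs $u_{i-1}\to x_i\to u_i$ probability one, and the arc $u_{i-1}\to u_i$ probability $2/3$. Record the singleton windows $x_1,u_1,\dots,x_k,u_k$. The true time of $u_k$ has mean $4k/3$.

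A timeline of positive likelihood must end a step after each $u_i$. Its only choice is whether to merge $x_i$ with $u_i$. Merging contributes a factor $2/3$. Separating contributes $1/3$ if failures are counted, and 1 otherwise. The optimum thus places $u_k$ at time $k$ or $2k$, respectively. Both differ from the mean by at least $k/3$. ∎

On the same input, Algorithm 1 has expected error $O(T^{2/3})$.

## VI. Related Work

Network clocks were introduced in [2] as likelihood-optimal aggregations of IC cascades. Disaggregation, growth models and the continuum of memory were added in [1]. The guarantees in those papers concern the objective value rather than the distance to the true timeline.

The closest statistical result is FastClock [3]. For oversampled IC cascades with constant transmission probability on suitable Erdős–Rényi graphs $G(n,p)$, it achieves pairwise order distortion $O((np)^{-1/3})$. The idea of reading the record up to a count predicted by the model appears there, one step at a time. Our upper bounds allow merged steps and hold on every network. They concern different models and a different loss, so they do not imply that theorem.

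Prech et al. [5] determine the optimal precision of time estimation from the jump sequence of a stationary continuous-time Markov chain. Their error is of order $\sqrt T$, in a setting where every state is observed and events are never simultaneous.

Several of our tools have earlier sources. Aldous [4] used the monotonicity and unit drift of expected hitting times to prove concentration for increasing set-valued processes. The moment bound in Lemma 3 is the classical argument for "new better than used" distributions [9]. The threshold coupling in Lemma 5 is Sellke's construction [8], and Section III-B uses Le Cam's two-point method [12]. Macroscopic randomness in critical and nearly critical Hawkes processes is known from scaling limits [10], [11]. Section III-C proves the form needed here for every summable kernel.

## VII. Conclusion

For a known persistent model and an order-preserving record with windows and silences of at most $K$ steps, the timeline can be recovered to within $O(K^{1/3}T^{2/3})$ steps in expectation on every network. This rate is optimal over the class. For power-law memory, online recorders and $K\le T^{1-\varepsilon}$, recovery with error $o(T)$ extends to all $\gamma<1$. For each $\gamma>1$ it fails for some $\varepsilon>0$.

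We have not settled the critical case $\gamma=1$, the optimal rate for $0<\gamma<1$, or whether Theorem 2(a) needs the online assumption. Our lower bound for summable memory uses a growing $K$ and small transmission probabilities, so it does not cover IC with probabilities bounded away from zero. Normalized preferential attachment and models with unknown parameters also remain open.

## References

[1] D. J. DiTursi, C. S. Kaminski, and P. Bogdanov, "Optimal timelines for network processes," in *IEEE ICDM*, 2019.

[2] D. J. DiTursi, G. A. Katsios, and P. Bogdanov, "Network clocks: Detecting the temporal scale of information diffusion," in *IEEE ICDM*, 2017.

[3] A. Magner, C. Kaminski, and P. Bogdanov, "Temporal scale estimation for oversampled network cascades: Theory, algorithms, and experiments," arXiv:2109.10937, 2021.

[4] D. J. Aldous, "Weak concentration for first passage percolation times on graphs and general increasing set-valued processes," arXiv:1604.06418, 2016.

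[5] K. Prech, G. T. Landi, F. Meier, N. Nurgalieva, P. P. Potts, R. Silva, and M. T. Mitchison, "Optimal time estimation and the clock uncertainty relation for stochastic processes," arXiv:2406.19450, 2024.

[6] A. G. Hawkes and D. Oakes, "A cluster process representation of a self-exciting process," *Journal of Applied Probability*, vol. 11, 1974.

[7] K. B. Athreya and P. E. Ney, *Branching Processes*. Springer, 1972.

[8] T. Sellke, "On the asymptotic distribution of the size of a stochastic epidemic," *Journal of Applied Probability*, vol. 20, 1983.

[9] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*. Holt, Rinehart and Winston, 1975.

[10] U. Horst and W. Xu, "Functional limit theorems for Hawkes processes," arXiv:2401.11495, 2024.

[11] T. Jaisson and M. Rosenbaum, "Rough fractional diffusions as scaling limits of nearly unstable heavy tailed Hawkes processes," *Annals of Applied Probability*, vol. 26, 2016.

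[12] A. B. Tsybakov, *Introduction to Nonparametric Estimation*. Springer, 2009.
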